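# Sparse Empirical Bayes in an Unknown Basis: the Exact Risk of Many Small Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ Gaussian regressions, each with $m$ observations on $p\gg m$ variables. Their coefficient vectors are $s$-sparse in a common unknown basis or overcomplete dictionary, with unrelated supports and different magnitudes. For every $s\to\infty$ with $s=o(p)$, we find the limiting Bayes risk of the individual regressions. They interact through one number, which solves a scalar variational problem, and an estimator that does not know the magnitudes attains the same compound risk. With no prior at all, and only a bound on the average sparsity, we find the sharp number of regressions at which estimation in an unknown orthonormal basis becomes possible. The trace norm estimator does no better than zero on either side of this threshold.

*"Why did not somebody teach me the constellations…?"* Attributed to T. Carlyle

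## 1 Introduction

The data are $n$ linear regressions, or groups,
$$Y_i=X_i\beta_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i\in\mathbb R^{m\times p}$ and $\varepsilon_i\in\mathbb R^m$ have independent $N(0,1)$ entries and $\sigma>0$ is fixed and known. The groups are tied together only by
$$\beta_i=Da_i,\tag{2}$$
where $D$ is an unknown $p\times k$ matrix and each $a_i$ has at most $s$ non-zero entries. The loss is $n^{-1}\sum_i\|\hat\beta_i-\beta_i\|^2$, so this is a compound decision problem in the sense of Robbins [27].

Bochkina and Ritov [5] proposed compound decisions whose units are whole regression vectors. They asked whether a basis in which all the vectors are sparse can be learned when $n$ is large. Their RING lasso, a trace norm penalty, addresses the case of a common support, where $(\beta_1,\dots,\beta_n)$ has low rank. That case has since been studied extensively [6, 7, 22]. When the supports differ the matrix has full rank, and its second moments need not say anything about the basis. This is the case treated here.

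Put $L=s\log(k/s)$. Even with $D$ known, a group needs $m$ of order $L$. Since $D$ has $pk$ entries, the critical number of groups is of order $pk/L$. In Section 2 we compute the risk at this scale, and show that it can be attained without knowing the sparsity levels or the magnitudes of the groups.

In Section 3 we drop the prior. Let the basis be orthonormal and the vectors arbitrary, with norm at most 1 and average sparsity at most $s$. To first order, the zero estimator can be beaten in the worst case if and only if, for some $q\in(0,1)$,
$$\frac{nm}2\log\frac{1+\sigma^2}{1+\sigma^2-q}\;>\;ns\log\frac ps+p^2J(q),$$
where $J$ is given by Lemma 2.1. Section 4 returns to the RING lasso.

For one regression in a known basis, Reeves, Xu and Zadik [26] found an all-or-nothing transition. Luneau, Barbier and Macris [18] found the limiting risk for finitely many coefficient values and $s=k^{1-\lambda}$, $0<\lambda<1/9$. Their formula corresponds to $q=1$ in ours. With $D$ unknown, (1)–(2) is a noisy form of the blind compressed sensing of Gleichman and Eldar [9], who gave conditions for uniqueness. For a sparse factorization observed entrywise, minimax rates are known up to constants [14].

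Exact formulas for factorizations of rank proportional to the dimension were predicted by the replica method at linear sparsity [12, 28]. Maillard et al. [19] argued that these predictions neglect relevant correlations, and Barbier et al. [1] conjectured a corrected phase diagram for a symmetric model. The published proofs that we know of require a slowly growing rank [2] or a rotation invariant signal [23]. We know of no earlier exact risk or sharp threshold for (1)–(2).

Several tools in the proofs are borrowed. Adding one observation at a time, with a conditional central limit theorem, is due to Reeves and Pfister [24]. Our two interpolations are discrete versions of those of Korada and Macris [15] and of Barbier and Macris [3]. Joint convexity is used as in Chen, Mourrat and Xia [8], and small side observations as in Montanari [21]. The new steps are Lemmas A.4 and A.5. They show that the posterior mean of $Da_i$ factorizes, and that the posterior mean of $D$ acts on the sparse coefficients as a multiple of an isometry. This reduces a $k\times k$ order parameter to a scalar.

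We write $A=(a_1,\dots,a_n)$, $B=DA$ and $\operatorname{avg}_i=n^{-1}\sum_i$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The letter $W$ denotes a standard Gaussian array independent of everything else. Constants $C,c>0$ do not depend on $p$. The proofs are in the Appendix.

## 2 The compound risk

### 2.1 Definitions

Throughout, $p\to\infty$, $k/p$ has a positive finite limit, and
$$s\to\infty,\qquad \frac sk\to0,\qquad \frac mL\to\mu\in(0,\infty),\qquad \frac{nL}{pk}\to\nu\in(0,\infty).\tag{3}$$
Fix a constant $K\ge1$.

**Assumption D.**

1. The law of $D$ is invariant under right multiplication by orthogonal matrices, $\|D\|_{\rm op}\le K$, and $\mathbb E\|D\|^2=k$.
2. For every 1-Lipschitz $f$ and $y>0$, $\;\mathbb P(|f(D)-\mathbb Ef(D)|>K+y)\le2\exp(-py^2/K)$.
3. For every $r\ge0$, $\;\psi_p(r)=(pk)^{-1}\mathrm{KL}(\sqrt{rp}\,D+W\,\|\,W)$ has a limit $\psi(r)$.

The dictionary will enter only through the convex, non-decreasing, lower semicontinuous function
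$$J(q)=\sup_{r\ge0}\{rq/2-\psi(r)\},\qquad 0\le q\le1 .$$

**Lemma 2.1.** *Under Assumption D, $cq^2\le J(q)\le-\frac12\{q+\log(1-q)\}$. The assumption holds in the following two cases.*

*(i) Gaussian dictionary: the entries are independent $N(0,1/p)$, conditioned on $\|D\|_{\rm op}\le2(1+\sqrt{k/p})$ and rescaled so that $\mathbb E\|D\|^2=k$. Then $J(q)=-\frac12\{q+\log(1-q)\}$.*

*(ii) Orthonormal basis: $k=p$ and $D$ is uniform on $O(p)$. Then*
$$\psi(r)=\frac r2-\frac14-\iint\log|x-y|\,\pi_r(dx)\,\pi_r(dy),$$
*where $\pi_r$ is the free convolution of $\frac12(\delta_{-\sqrt r}+\delta_{\sqrt r})$ with the semicircle law of variance 1.*

Let $\mathcal C$ be the set of $c\in\mathbb R^k$ with $\sqrt{K/s}\ge c_1\ge\dots\ge c_s\ge0$ and all other entries zero. The *profile* of $c$ is the function on $[0,1]$ that interpolates linearly between the values $e(l/s)=c_1^2+\dots+c_l^2$. Thus $e(u)$ is the energy in the $us$ largest coefficients. Profiles lie in the set of concave, non-decreasing, $K$-Lipschitz functions vanishing at 0, which is compact in the supremum norm.

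**Assumption S.** $a_i=\Pi_ic_i$, where $c_1,\dots,c_n\in\mathcal C$ are non-random, and the $\Pi_i$ are independent uniform signed permutation matrices, independent of $D$. The empirical distribution of the profiles $e_1,\dots,e_n$ converges weakly to a law $G$.

The groups may therefore differ in sparsity, in shape, and in energy $b_i=e_i(1)=\mathbb E\|\beta_i\|^2$.

### 2.2 A Bayesian perspective

For a profile $e$ define
$$g_e(z)=-\frac12\log\Big(1-\frac z{\sigma^2+e(1)}\Big),\qquad P(q,e,u)=\mu\,g_e\big(q\,e(u)\big)-u .$$
The variational problem is
$$\max_{0\le q\le1}\Big\{\Phi(q)-\frac{J(q)}\nu\Big\},\qquad \Phi(q)=\int\max_{0\le u\le1}P(q,e,u)\,G(de).\tag{4}$$
Call it *regular* if it has a unique maximizer $q^*$, and $P(q^*,e,\cdot)$ has a unique maximizer $u^*(e)$ for $G$-almost every $e$.

**Theorem 2.2.** *Assume (3), D and S. For given $\nu,\sigma,G$ and $J$, problem (4) is regular for all but countably many $\mu$. If it is regular and $u_i^*$ maximizes $P(q^*,e_i,\cdot)$, then the posterior means satisfy*
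$$\operatorname{avg}_i\Big|\,\mathbb E\|\hat\beta_i-\beta_i\|^2-\big\{b_i-q^*e_i(u_i^*)\big\}\Big|\to0 .$$
*In particular, the compound Bayes risk converges to*
$$\mathcal R=\int\big\{e(1)-q^*e(u^*(e))\big\}\,G(de).$$

A group depends on all the others only through $q^*$. The function $P(q^*,e_i,\cdot)$ is the one that belongs to a regression in a known basis, with signal $\sqrt{q^*}a_i$ and noise variance $\sigma^2+(1-q^*)b_i$. Ignorance of the basis thus turns a fraction $1-q^*$ of every signal into noise.

**Corollary 2.3.** *Let $\nu_c=\inf\{J(q)/\Phi(q):\Phi(q)>0\}$ and $q_0=2\sigma^2/(K\mu)$. If $\nu<\nu_c$, then (4) is regular, $q^*=0$, and $\mathcal R=\int e(1)\,dG$ is the risk of the zero estimator. If $\nu>\nu_c$ and (4) is regular, then $q^*\ge q_0$ and*
$$\mathcal R\le\int e(1)\,dG-\frac{2\sigma^2J(q_0)}{\mu\nu}.$$

So the risk jumps at $\nu_c$. For example, take the Gaussian dictionary, non-zero coefficients $\pm s^{-1/2}$, $\sigma=1$ and $\mu=6$. Numerical minimization gives $\nu_c\approx0.76$, and there the risk falls from 1 to about $0.21$.

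### 2.3 The empirical Bayes estimator

The posterior mean uses $\mathbf c=(c_1,\dots,c_n)$. Let $R_j(\mathbf c)$ be its compound risk with $j$ observations per group.

**Theorem 2.4.** *Assume (3) and D, and let $m'=m-\lceil m^{3/4}s^{1/4}\rceil$. There is an estimator $\tilde\beta$, not depending on $\mathbf c$, such that for every $\mathbf c\in\mathcal C^n$, with $a_i=\Pi_ic_i$,*
$$\operatorname{avg}_i\mathbb E\|\tilde\beta_i-\beta_i\|^2\le R_{m'}(\mathbf c)+C(s/m)^{1/4}.$$
*Under the conditions of Theorem 2.2, in the regular case, its risk converges to $\mathcal R$. For an orthonormal basis it can be chosen to have the same risk for every fixed $D\in O(p)$, so that $\mathcal R$ is also the limiting minimax risk over bases.*

The proof gives existence only. We make no claim about efficient computation, here or in Section 3.

### 2.4 Estimating the basis

**Theorem 2.5.** *Assume (3), D and S, and let (4) be regular.*

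*(a) Every estimator $\tilde D$ satisfies $\liminf k^{-1}\mathbb E\min_\Pi\|\tilde D\Pi-D\|^2\ge1-q^*$, where $\Pi$ ranges over signed permutations.*

*(b) If $\hat D_r$ is the posterior mean given the data and $\sqrt{rp}\,D+W$, then*
$$\lim_{r\downarrow0}\limsup_{p\to\infty}\big|k^{-1}\mathbb E\|\hat D_r-D\|^2-(1-q^*)\big|=0 .$$

Some side information is needed in (b), because the data do not identify the order or the signs of the columns. We do not prove that the order and the signs alone would suffice.

## 3 The threshold without a prior

Let $k=p$. Let $\mathfrak B$ consist of all matrices $UA$, where $U\in O(p)$, each column of $A$ has norm at most 1, and $A$ has at most $ns$ non-zero entries in total. The supports and the values are otherwise arbitrary. Put
$$M_p=\inf_{\hat\beta}\sup_{B\in\mathfrak B}\operatorname{avg}_i\mathbb E\|\hat\beta_i-\beta_i\|^2\le1 .$$

**Theorem 3.1.** *Assume (3). Let $J$ be the function for the orthonormal case of Lemma 2.1, let $g(q)=-\frac12\log(1-q/(1+\sigma^2))$, and let*
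$$\nu_c=\inf\Big\{\frac{J(q)}{\mu g(q)-1}:\ \mu g(q)>1\Big\}.$$
*If $\nu<\nu_c$ then $M_p\to1$. If $\nu>\nu_c$ then $\limsup M_p<1$.*

By Lemma 2.1, $\nu_c$ is finite exactly when $\mu>2/\log(1+\sigma^{-2})$. This is the threshold of [26] for a known basis. An unknown basis therefore does not raise the number of observations needed in each group. Its cost is paid in the number of groups.

## 4 The RING lasso

The RING lasso of [5] minimizes $\sum_i\|Y_i-X_i\beta_i\|^2+\lambda|||B|||_1$, where $|||\cdot|||_\alpha$ is the Schatten norm.

**Theorem 4.1.** *Assume (3), D and S, except that $n\ge k$ may be arbitrarily large. For any $\lambda>0$, possibly depending on the data, the RING lasso satisfies*
$$n^{-1}\|\hat B-B\|^2\ge n^{-1}\|B\|^2-O_P\big((m/p)^{1/3}\big).$$

Since $m=o(p)$, the gain available above $\nu_c$ is out of reach of the trace norm.

## A Appendix

By (3), $s=o(L)$, $L=o(p)$, $nL\asymp nm\asymp p^2$, and $n+p\log p=o(ns)$.

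### A.1 General results on Gaussian observations

For a square integrable vector $\theta$, let $\Lambda(\theta)=\mathrm{KL}(\theta+W\|W)=\frac12\mathbb E\|\theta\|^2-I(\theta;\theta+W)$. A hat denotes a posterior mean. We use two standard facts, also conditionally on other data.

**(I1)** For bounded $\theta$, the map $R\mapsto\Lambda(R^{1/2}\theta)$ is convex on positive semi-definite matrices, with gradient $\frac12\mathbb E\hat\theta\hat\theta^{\mathsf T}$. Independent observations with matrices $R$ and $R'$ are equivalent to one with $R+R'$. See [10, 25].

**(I2)** $|\Lambda(\theta)-\Lambda(\theta')|\le\max(\|\theta\|_{L^2},\|\theta'\|_{L^2})\,\|\theta-\theta'\|_{L^2}$. Indeed, along the segment $\theta_y$ from $\theta$ to $\theta'$, the derivative of $\Lambda$ is $\mathbb E\langle\hat\theta_y,\theta'-\theta\rangle$.

**Lemma A.1.** *Let $\mathcal G_r$ be generated by some data and $\sqrt r\theta+W$, and let $T$ be any further random variable. Then*
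$$\mathrm{mmse}(\theta\mid\mathcal G_r,T)\ge\mathrm{mmse}(\theta\mid\mathcal G_{r+\delta})-2I(\theta;T\mid\mathcal G_r)/\delta .$$

*Proof.* Let $\xi=\sqrt\delta\theta+W'$. Then $I(\theta;\xi|\mathcal G_r)\le I(\theta;T|\mathcal G_r)+I(\theta;\xi|\mathcal G_r,T)$. By (I1), the left side is at least $\frac\delta2\mathrm{mmse}(\theta|\mathcal G_{r+\delta})$ and the last term is at most $\frac\delta2\mathrm{mmse}(\theta|\mathcal G_r,T)$. ∎

Next let $\|\beta\|\le C_0$ and $b=\mathbb E\|\beta\|^2$. Let $g(z)=-\frac12\log(1-z/(\sigma^2+b))$ on $[0,b]$, continued along its tangent beyond $b$. Then $g$ is convex and $c\le g'\le1/(2\sigma^2)$. Given data $\mathcal G$, let $\hat\beta$ and $\Sigma$ be the posterior mean and covariance. For a fresh observation $y=x^{\mathsf T}\beta+\sigma\varepsilon$, put
$$\Delta(\mathcal G)=g(b)-I(\beta;y\mid x,\mathcal G).$$
This increases with $\mathcal G$, since conditioning reduces the entropy of $y$.

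**Lemma A.2.**

*(a) $\Delta(\mathcal G)\ge g(\mathbb E\|\hat\beta\|^2)$.*

*(b) $\Delta(\mathcal G)\le\mathbb Eg(\|\hat\beta\|^2)+\omega(\mathbb E\operatorname{tr}\Sigma^2+\operatorname{Var}\|\beta\|^2)$, for a concave increasing $\omega$ with $\omega(0+)=0$ that depends only on $C_0$ and $\sigma$.*

*(c) Observing either $(x,y)$ or $\beta+W$ lowers the mean squared error by at least $c\,\mathbb E\operatorname{tr}\Sigma^2$.*

*Proof.* (a) The variance of $y-x^{\mathsf T}\hat\beta$ is $\sigma^2+b-\mathbb E\|\hat\beta\|^2$, and the Gaussian law maximizes entropy.

(b) Take any sequence of instances in which the argument of $\omega$ tends to 0. Let $d=\beta-\hat\beta$, let $d'$ be a conditionally independent copy, and let $v=(b-\|\hat\beta\|^2)_+$. We have
$$\mathbb E\langle d,d'\rangle^2=\mathbb E\operatorname{tr}\Sigma^2,\qquad \mathbb E\langle\hat\beta,d\rangle^2\le C\,\mathbb E\|\Sigma\|_{\rm op},\qquad \|d\|^2=\|\beta\|^2-\|\hat\beta\|^2-2\langle\hat\beta,d\rangle .$$
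Hence $\langle d,d'\rangle\to0$ and $\|d\|^2-v\to0$ in probability. Let $\varphi$ be the characteristic function of $x^{\mathsf T}d$ given $(x,\mathcal G)$. Integrating over $x$ gives, for each $\lambda$,
$$\mathbb E\big|\varphi(\lambda)-\exp(-\tfrac{\lambda^2v}2)\big|^2=\mathbb E\Big[\exp(-\tfrac{\lambda^2\|d-d'\|^2}2)-2\exp(-\tfrac{\lambda^2(\|d\|^2+v)}2)+\exp(-\lambda^2v)\Big]\to0 .$$
Also $\mathbb E(x^{\mathsf T}d)^4\le C$, and laws with bounded fourth moment form a compact set for the quadratic Wasserstein distance. So the distance between the conditional law of $x^{\mathsf T}d$ and $N(0,v)$ tends to 0 in $L^2$. By (I2),
$$I(\beta;y|x,\mathcal G)=\tfrac12\mathbb E\log(1+v/\sigma^2)+o(1),$$
that is, $\Delta=\mathbb Eg(\|\hat\beta\|^2\wedge b)+o(1)$. The sequence was arbitrary and $\Delta$ is bounded, so a concave modulus $\omega$ exists.

(c) The best linear corrections lower the error by $\|\Sigma x\|^2/(\sigma^2+x^{\mathsf T}\Sigma x)$ and by $\operatorname{tr}\Sigma^2(I+\Sigma)^{-1}$ respectively. By Cauchy–Schwarz, the mean of the first over $x$ is at least $\operatorname{tr}\Sigma^2/(\sigma^2+3\operatorname{tr}\Sigma)$. ∎

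### A.2 The mutual information

Write $g_i,\Delta_i$ for the above objects when $\beta=\beta_i$. Under Assumptions D and S, $\max_i\operatorname{Var}\|\beta_i\|^2\to0$. Indeed, $\|\beta_i\|^2$ has the law of $b_i\|Dw\|^2$ with $w$ uniform on the sphere. Given $D$, this has variance $O(1/k)$ and mean $b_i\|D\|^2/k$, which concentrates by D(2).

For $j\le m$, $t\in\mathbb R_+^n$ and $r\ge0$, let $\mathcal F(j,t,r)$ be generated by the first $j$ observations of each group, together with
$$Z_i=\sqrt{Lt_i}\,\beta_i+W_i\quad(i\le n),\qquad Z_0=\sqrt{rp}\,D+W_0 .$$
Define
$$F(j,t,r)=\sum_i\Big\{jg_i(b_i)+\frac{Lt_ib_i}2\Big\}+\frac{pkr}2-I\big((D,A);\mathcal F(j,t,r)\big).$$
When $j=0$, $F$ is the divergence of the observations from pure noise. Let $z_i(j,t,r)=\mathbb E\|\hat\beta_i\|^2$ and $\bar q(j,t,r)=\mathbb E\|\hat D\|^2/k$. Both are non-decreasing in every argument. By (I1), $F$ is convex in $(t,r)$, with
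$$\partial_{t_i}F=Lz_i/2,\qquad\partial_rF=pk\,\bar q/2 .\tag{A.1}$$
Adding the $j$th observations one group at a time gives
$$\sum_i\Delta_i(\mathcal F(j-1,t,r))\le F(j,t,r)-F(j-1,t,r)\le\sum_i\Delta_i(\mathcal F(j,t,r)).\tag{A.2}$$
We omit arguments that are held fixed. Adding a scalar to $t$ means adding it to every coordinate. All $o(\cdot)$ terms below are uniform in $j\le m$ and in bounded $t_i$ and $r$.

**Proposition A.3.** *$F(j,t,r)/(nL)=V(j/L,t,r)+o(1)$, where*
$$V(\mu,t,r)=\max_{q\in[0,1],\,u\in[0,1]^n}\Big\{\operatorname{avg}_i\Big[\mu g_i(qe_i(u_i))+\frac{t_i\,qe_i(u_i)}2-u_i\Big]+\frac{rq/2-J(q)}\nu\Big\}.$$

The proof needs two lemmas.

**Lemma A.4.** *Let $\theta$ be $\sqrt LB$ or $\sqrt pD$, viewed as a vector, and fix $\delta>0$. Let $\hat\theta$ be its posterior mean given $\mathcal F=\mathcal F(j,t,r)$, and $\hat\theta^\delta$ its posterior mean given also $\sqrt\delta\theta+W$. Let $\mathcal H$ be a non-random family of matrices $0\preceq H\preceq I$ with $\log|\mathcal H|=o(ns)$. Then*
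$$\mathbb E\max_{H\in\mathcal H}\big|\hat\theta^{\mathsf T}H\hat\theta-\mathbb E\hat\theta^{\mathsf T}H\hat\theta\big|\le2\big(\mathbb E\|\hat\theta^\delta\|^2-\mathbb E\|\hat\theta\|^2\big)+o(p^2).$$

*Proof.* We may assume that $\mathcal H$ contains $0$ and $I$. Add the observation $(\delta H)^{1/2}\theta+W'$. Collect it with $Z_0,\dots,Z_n$ in one vector $\Theta_H+W$, where $\|\Theta_H\|\le Cp$. With primes denoting an independent copy of $(D,A)$, let
$$f_H=\log\mathbb E'\exp\Big\{\langle\Theta_H+W,\Theta_H'\rangle-\tfrac12\|\Theta'_H\|^2-\tfrac12\|\varrho'\|^2\Big\},\qquad\varrho'=\big(\sigma^{-1}(Y_i-X_i\beta_i')\big)_{i\le n},$$
using the first $j$ observations. Then $\mathbb E[f_H-f_0|\mathcal F]$ is $\Lambda((\delta H)^{1/2}\theta)$ computed under the posterior. Since $\delta H\preceq\delta I$, (I1) gives
$$\hat\theta^{\mathsf T}H\hat\theta\le\tfrac2\delta\,\mathbb E[f_H-f_0|\mathcal F]\le\mathbb E[(\hat\theta^{\delta})^{\mathsf T}H\hat\theta^\delta|\mathcal F]\le\hat\theta^{\mathsf T}H\hat\theta+\mathbb E[\|\hat\theta^\delta-\hat\theta\|^2|\mathcal F].$$
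It is therefore enough to show that $\mathbb E\max_H|f_H-\mathbb Ef_H|=o(p^2)$. We average over $(X,\varepsilon)$, $W$, $A$ and $D$ in turn, and bound the expected maximum of each of the four differences. Put $\ell=\log|\mathcal H|$.

*The design and the errors.* Write $f_H=f_H^\circ-\Gamma^2/2$, where $f_H^\circ$ omits $\varrho'$. The quantity $\Gamma^2/2$ equals the posterior mean of $\|\varrho'\|^2/2$ plus a divergence. So the posterior mean of $\|\varrho'\|$ is at most $\Gamma$. Now $\varrho'$ is a linear function of $(X,\varepsilon)$ of bounded operator norm, so $\|\nabla\Gamma^2\|\le C\Gamma$. Thus $\Gamma$ is $C$-Lipschitz in $(X,\varepsilon)$, and likewise in $Y$ for fixed $X$. By Jensen's inequality, $\mathbb E_{X,\varepsilon}\Gamma^2\le Cnm\le Cp^2$. Gaussian concentration bounds this contribution by $C(p\sqrt\ell+\ell)=o(p^2)$.

*The noise $W$.* The function $f_H$ is $Cp$-Lipschitz in $\Theta_H+W$. This contributes $Cp\sqrt\ell=o(p^2)$.

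*The coefficients.* By the Lipschitz bounds just proved, $\bar f_H=\mathbb E[f_H|D,A]$ satisfies
$$|\bar f_H(D,A)-\bar f_H(\tilde D,\tilde A)|\le Cp\big(\sqrt L\|DA-\tilde D\tilde A\|+\sqrt p\|D-\tilde D\|\big).\tag{A.3}$$
Encode $A$ by $ns$ labels, each giving the position and sign of one coefficient. If $A$ and $\tilde A$ differ in $h$ labels, then $\|A-\tilde A\|^2\le4Kh/s$. So, for any $\eta>0$, $\bar f_H$ changes by at most
$$Cp^2\sqrt{h/(ns)}\le Cp^2\{\eta+h/(\eta ns)\}.$$
By inf-convolution, $\bar f_H(D,\cdot)$ is within $C\eta p^2$ of a function that is $Cp^2/(\eta ns)$-Lipschitz in $h$. Reveal the labels one at a time. As in [20], the continuations of two values of a label can be coupled by a transposition, so that at most two labels differ. Azuma's inequality bounds the contribution by $Cp^2\{\eta+\eta^{-1}\sqrt{\ell/(ns)}\}$. This is $o(p^2)$ if $\eta\to0$ slowly.

*The dictionary.* Since $\mathbb EAA^{\mathsf T}\preceq(Kn/k)I$, (A.3) shows that $\mathbb E[f_H|D]$ is $Cp^{3/2}$-Lipschitz. By D(2), the contribution is at most $Cp^{3/2}(1+\sqrt{\ell/p})=o(p^2)$. ∎

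Take $\theta=\sqrt LB$, and let $\mathcal H$ be the $2^n$ projections on subsets of the groups. The lemma gives
$$\operatorname{avg}_i\mathbb E\big|\|\hat\beta_i\|^2-z_i(t)\big|\le4\operatorname{avg}_i\{z_i(t+\delta)-z_i(t)\}+o(1).\tag{A.4}$$

**Lemma A.5.** *Let $j=0$. Fix an integer $N$, put $\delta=N^{-2}$, and suppose that $r\ge\delta$ and $\bar q(r+\delta)-\bar q(r-\delta)\le1/N$. Let $\rho_i=\mathbb E\|\hat a_i\|^2$. Then, with $C$ independent of $N$,*
$$\operatorname{avg}_i|z_i-\bar q\rho_i|\le CN^{-1/8}+o(1).$$

*Proof.* *The Gram matrix of $\hat D$ has few large errors.* Let $M=\hat D^{\mathsf T}\hat D-\bar qI$, so that $\|M\|_{\rm op}\le C$. The model is invariant under $(D,A,Z_0)\mapsto(D\Pi^{\mathsf T},\Pi A,Z_0\Pi^{\mathsf T})$ for every signed permutation $\Pi$. Hence $\mathbb EM=0$.

Let $H$ have entries $\operatorname{sign}(M_{ll'})\,1\{|M_{ll'}|>N^{-1/4}\}$. Writing $|M|_4^4$ for the sum of the fourth powers of the entries,
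$$|M|_4^4\le CkN^{-1/2}+C\operatorname{tr}(HM).$$
The matrix $H$ is symmetric, has entries in $\{0,\pm1\}$, and has at most $d=C\sqrt N$ non-zero entries in a row. There are at most $(2k+1)^{dk}=\exp(o(ns))$ such matrices. Each equals $d(H_+-H_-)$, where $H_\pm=(I\pm H/d)/2$ lie between $0$ and $I$. Apply Lemma A.4 with $\theta=\sqrt pD$ and with $H_\pm$ acting on each row of $D$. It gives $\mathbb E\operatorname{tr}(HM)\le4dk/N+o(k)$. Therefore
$$\mathbb E|M|_4^4/k\le CN^{-1/2}+o(1).\tag{A.5}$$

*A block of $k$ groups hardly moves $\hat D$.* Split the groups into $\lceil n/k\rceil$ blocks of size at most $k$, and fix a block $S$. Let $\mathcal F^-$ be $\mathcal F$ without $(Z_i)_{i\in S}$, and let $\mathcal F^+$ be $\mathcal F$ together with $A_S=(a_i)_{i\in S}$. Define $D^\pm=\mathbb E[D|\mathcal F^\pm]$ and $q^\pm=\mathbb E\|D^\pm\|^2/k$, so that $q^-\le\bar q\le q^+$.

Since $A_S$ is independent of $(D,\mathcal F^-)$,
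$$I(D;\mathcal F^+|\mathcal F^-)\le\sum_{i\in S}Lt_ib_i/2\le CkL=o(p^2).$$
Lemma A.1 gives $q^+(r')\le q^-(r'+\delta)+o(1)$ for every $r'$. Using this at $r'=r$ and $r'=r-\delta$,
$$\mathbb E\|D^+-D^-\|^2/k=q^+(r)-q^-(r)\le1/N+o(1).\tag{A.6}$$

*Factorization.* For $i\in S$ we have $\hat\beta_i-D^-\hat a_i=\mathbb E[(D^+-D^-)a_i|\mathcal F]$. Also $\mathbb E\|A_S^{\mathsf T}A_S\|^2\le K^2(|S|+|S|^2/k)\le Ck$. So, by (A.6),
$$\sum_{i\in S}\mathbb E\|\hat\beta_i-D^-\hat a_i\|^2\le2K\,\mathbb E\big[\|D^+-D^-\|\,\|A_S^{\mathsf T}A_S\|\big]\le Ck\{N^{-1/2}+o(1)\}.\tag{A.7}$$

Let $M^-=(D^-)^{\mathsf T}D^--\bar qI$. Its operator norm is bounded and $|M^-|_4^4\le C|M|_4^4+C\|\hat D-D^-\|^2$. By (A.6), it too satisfies (A.5). Since $\|\hat a_i\|_{4/3}\le\|c_i\|_{4/3}\le Cs^{1/4}$,
$$\big|\mathbb E\|D^-\hat a_i\|^2-\bar q\rho_i\big|=\big|\mathbb E\,a_i^{\mathsf T}M^-\hat a_i\big|\le C\big(s\,\mathbb E\|M^-a_i\|_4^4\big)^{1/4}.$$
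Now $a_i$ is independent of $M^-$ and has independent symmetric signs. Moreover $\mathbb Ea_{il}^4\le K^2/(sk)$, and $\mathbb Ea_{il}^2a_{il'}^2\le C/k^2$ for $l\ne l'$. Hence
$$s\,\mathbb E\|M^-a_i\|_4^4\le C\,\mathbb E|M^-|_4^4/k+Cs/k\le CN^{-1/2}+o(1).$$
Combine this with (A.7) and sum over the blocks. ∎

*Proof of Proposition A.3.* It is enough to consider an arbitrary sequence of $(j,t,r)$, and we may pass to subsequences.

*Step 1: lower bound for $j=0$.* Let $\eta=1/\log(k/s)$, and round the entries of the $c_i$ down to multiples of $\eta/\sqrt s$. This changes the profiles by $o(1)$ and, by (I2), changes $F$ by $o(p^2)$.

Given $u$, write $a_i=a_i^1+a_i^2$, where $a_i^1$ comes from the first $\lfloor u_is\rfloor$ entries of $c_i$. The entropy of $a_i^1$ is at most
$$\log\binom k{\lfloor u_is\rfloor}+s\log(C/\eta)\le u_iL+o(L).$$
Conditioning on all the $a_i^1$ raises the divergence $F$ by at most the sum of these entropies.

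Let $A^1,A^2$ have columns $\sqrt{Lt_i}\,a_i^1$ and $\sqrt{Lt_i}\,a_i^2$. After conditioning, multiply $(Z_1,\dots,Z_n)$ on the right by an $n\times k$ matrix $O$ with orthonormal columns whose span contains the rows of $A^1$. This cannot raise the divergence. The columns of $A^2$ are conditionally independent and centred, so $\mathbb E\|DA^2O\|^2\le CLk=o(p^2)$. By (I2) this term may be dropped.

What remains, together with $Z_0$, is an observation of each row of $D$ with matrix $A^1(A^1)^{\mathsf T}+rpI$. The mean of this matrix is $pr'I$, where $r'=r+\nu\operatorname{avg}_it_ie_i(u_i)+o(1)$. By the convexity in (I1),
$$F(0,t,r)/(nL)\ge\psi(r')/\nu-\operatorname{avg}_iu_i-o(1).$$
Finally, $\psi(r')\ge r'q/2-J(q)$ for every $q$.

*Step 2: upper bound for $j=0$.* We first show that, for bounded $\tau$,
$$\Lambda(\sqrt{L\tau}\,a_i)\le L\max_u\{\tau e_i(u)/2-u\}+o(L).\tag{A.8}$$
Generate $a_i$ by choosing $s$ random disjoint sets of $k_0=\lfloor k/s\rfloor$ coordinates, the signs, and a uniform position for $c_{il}$ in the $l$th set. Conditioning on the sets and signs can only raise the divergence. With $\lambda_l=L\tau c_{il}^2$ and $w\sim N(0,1)$, Jensen's inequality bounds the divergence in the $l$th set by
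$$\mathbb E\log\big\{1+k_0^{-1}\exp(\lambda_l/2+\sqrt{\lambda_l}\,w)\big\}\le(\lambda_l/2-\log k_0)_++\sqrt{\lambda_l}+\log2 .$$
The sum over $l$ is $L\sum_l(\tau c_{il}^2/2-1/s)_++o(L)$, which is (A.8).

Fix $N$. Since $\bar q$ is monotone and lies in $[0,1]$, some $r_1\in[r,r+2/N]$ satisfies the hypothesis of Lemma A.5. Evaluate $z_i,\rho_i,\bar q$ at $(0,t,r_1)$.

Allow further observations $\sqrt{L\tau_i}\,a_i+W$. By (I1), the divergence is jointly convex in $(t,r,\tau)$, and its $\tau_i$-derivative at $(t,r_1,0)$ is $L\rho_i/2$. At $t=0$ it is a sum of separate terms for $D$ and the $a_i$. Compare its value at $(0,r',\bar qt)$ with its tangent plane at $(t,r_1,0)$. For every $r'\ge0$,
$$F(0,t,r_1)\le pk\Big\{\psi_p(r')-\frac{(r'-r_1)\bar q}2\Big\}+\sum_i\Lambda\big(\sqrt{L\bar qt_i}\,a_i\big)+\frac L2\sum_it_i(z_i-\bar q\rho_i).$$
Pass to a subsequence along which $\bar q$ converges. Apply (A.8) and Lemma A.5, and take the infimum over $r'$. As $F(0,t,r)\le F(0,t,r_1)$, we get
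$$\limsup\{F(0,t,r)/(nL)-V(0,t,r)\}\le CN^{-1/8}.$$
Now let $N\to\infty$.

*Step 3: lower bound for all $j$.* Fix $\zeta_i\in[0,b_i]$. Put $h_i=2g_i'(\zeta_i)/L$ and $\gamma=\sum_i\{g_i(\zeta_i)-\zeta_ig_i'(\zeta_i)\}$. We claim that, for any prior with bounded $\|\beta_i\|$,
$$F(j,t)\ge F(0,t+jh)+j\gamma-Cn\sqrt m .\tag{A.9}$$
Let $S_l(y)=\sum_ig_i'(\zeta_i)z_i(l,t+yh)\in[0,Cn]$. By (A.2), Lemma A.2(a) and the convexity of $g_i$,
$$F(l,t+yh)-F(l-1,t+yh)\ge\gamma+S_{l-1}(y).$$
By (A.1), $F(l-1,t+(y+1)h)-F(l-1,t+yh)\le S_{l-1}(y+1)$. Thus
$$F(l,t+yh)\ge\gamma+F(l-1,t+(y+1)h)-\{S_{l-1}(y+1)-S_{l-1}(y)\}.$$
Iterate from $l=j$ down to 1, and average over the starting values $y=0,\dots,\lceil\sqrt m\rceil-1$. At each level the braces telescope to at most $Cn/\sqrt m$. The initial shift changes $F$ by at most $Cn\sqrt m$. This proves (A.9).

Take $\zeta_i=qe_i(u_i)$ for a maximizer $(q,u)$ of $V(j/L,t,r)$, and apply Step 1 to $F(0,t+jh)$ with the same $(q,u)$. The terms $\zeta_ig_i'(\zeta_i)$ cancel, and the lower bound follows.

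*Step 4: upper bound for all $j$.* Fix $N$ and let $\delta=N^{-2}$. For $\epsilon\ge0$, define a path by $t^j=t+\epsilon$ and, for $l=j,\dots,1$,
$$\zeta_{il}=z_i(l,t^l),\qquad t_i^{l-1}=t_i^l+2g_i'(\zeta_{il})/L .$$
The path stays bounded. Put $\kappa_l=\operatorname{avg}_i\{z_i(l,t^l+2\delta)-z_i(l,t^l)\}$.

Both $z_i$ and $g_i'$ are non-decreasing. By induction, every coordinate of $t^l(\epsilon)-\epsilon$ is non-decreasing in $\epsilon$, and so $t^l(\epsilon)+2\delta\le t^l(\epsilon+2\delta)$. The sum of $\kappa_l$ over $\epsilon=0,2\delta,\dots,2(N-1)\delta$ is therefore at most $K$, by telescoping. Choose $\epsilon\le2/N$ with $\sum_l\kappa_l\le Kj/N$.

By (A.1) and (A.2),
$$F(l,t^l)-F(l-1,t^{l-1})\le-\sum_i\zeta_{il}g_i'(\zeta_{il})+\sum_i\Delta_i(\mathcal F(l,t^{l-1})).$$
For large $p$ we have $t^l\le t^{l-1}\le t^l+\delta$ and $\delta L\ge1$. At the point $(l,t^{l-1})$, Lemma A.2(c) and (A.4) then give
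$$\operatorname{avg}_i\mathbb E\operatorname{tr}\Sigma_i^2\le C\kappa_l,\qquad\operatorname{avg}_i\mathbb E\big|\|\hat\beta_i\|^2-\zeta_{il}\big|\le5\kappa_l+o(1).$$
Apply Lemma A.2(b), sum over $l$, and use the concavity of $\omega$:
$$F(j,t)\le F(0,t^0)+\sum_{i,l}\{g_i(\zeta_{il})-\zeta_{il}g_i'(\zeta_{il})\}+nm\{\omega(C/N)+C/N+o(1)\}.$$
Bound $F(0,t^0)$ by Step 2. For every $z\ge0$, the convexity of $g_i$ gives
$$\frac{t_i^0z}2+\frac1L\sum_l\{g_i(\zeta_{il})-\zeta_{il}g_i'(\zeta_{il})\}\le\frac{(t_i+\epsilon)z}2+\frac jL\,g_i(z).$$
Use this with $z=qe_i(u_i)$. It follows that $F(j,t,r)/(nL)\le V(j/L,t,r)+C\omega(C/N)+C/N+o(1)$. Let $N\to\infty$. ∎

### A.3 Proofs of Section 2

*Proof of Lemma 2.1.* The Gaussian capacity bound gives $\psi(r)\ge\frac12\{r-\log(1+r)\}$, and hence the upper bound on $J$. With $D'$ an independent copy of $D$, the $\chi^2$ bound, $\mathbb ED=0$ and D(2) give
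$$pk\,\psi_p(r)\le\log\mathbb E\exp(rp\langle D,D'\rangle)\le Cr^2p^2+o(p^2).$$
So $\psi(r)\le Cr^2$ and $J(q)\ge cq^2$.

Condition D(2) is standard for a Gaussian law conditioned on a convex set, and for $SO(p)$ [17]. Changing the sign of one column moves a matrix by 2 and exchanges the components of $O(p)$, so it holds there too. In case (i), the capacity bound is an equality before conditioning. The conditioning event has probability exponentially close to 1, so by (I2) the limit is unchanged.

In case (ii), let $\pi$ be the symmetrized law of the singular values of the observation divided by $\sqrt p$. Under the signal, $\pi\to\pi_r$ in probability [4]. Under pure noise $\mathbb P_0$, $\pi$ satisfies a large deviation principle with speed $p^2$ and rate [11]
$$\mathcal I(\pi)=\tfrac12\int x^2\,d\pi-\iint\log|x-y|\,d\pi\,d\pi-\tfrac34 .$$
The log likelihood ratio $f$ depends only on $\pi$. Since $\|D\|_{\rm op}=1$, $f/p^2$ is $\sqrt r$-Lipschitz in the $W_1$ distance.

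Let $\mathcal N$ be a small weak neighbourhood of $\pi_r$, intersected with $\{\int x^2d\pi\le C_1\}$. Then $f/p^2$ is nearly constant on $\mathcal N$, and $\mathbb E_0[\exp(f)1_{\mathcal N}]\to1$. So on $\mathcal N$, $f/p^2$ is close to $-p^{-2}\log\mathbb P_0(\mathcal N)$. For large $C_1$ the moment constraint fails with $\mathbb P_0$-probability at most $\exp(-cC_1p^2)$, and does not affect this quantity. Shrinking the neighbourhood shows that $f/p^2\to\mathcal I(\pi_r)$ in probability under the signal. By Gaussian concentration its mean has the same limit. Finally, $\int x^2d\pi_r=1+r$. ∎

*Proof of Theorem 2.2.* *Regularity.* The value of (4) is a maximum of affine functions of $\mu$, so it is differentiable outside a countable set. At a point of differentiability, $\int g_e(qe(u(e)))\,dG$ is the same for all maximizing pairs $(q,u(\cdot))$.

Suppose that $(q,u)$ and $(q',u')$ both maximize, with $q<q'$. Since $y\mapsto g_e(q'y)-g_e(qy)$ is strictly increasing, $e(u)\le e(u')$. Equality of the integrals then forces $e(u')=0$ almost everywhere. The value at $q'$ is thus at most $-J(q')/\nu<0$, whereas $q=0$ gives 0. So $q^*$ is unique. Comparing the smallest and the largest maximizing $u$ at $q^*$ in the same way shows that they agree almost everywhere.

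*Near-maximizers.* Assume regularity and put $z_i^*=q^*e_i(u_i^*)$. Let $(q,u)$ come within $o(1)$ of the maximum in $V(\mu,0,0)$. Take a subsequential limit of $q$ and of the empirical law of $(e_i,u_i,u_i^*)$. Since $P$ is continuous and $J$ is lower semicontinuous, the limit of $q$ is $q^*$, and the last two coordinates equal $u^*(e)$ almost surely.

Hence $\operatorname{avg}_i(b_i-z_i^*)\to\mathcal R$. Moreover, every $(q,u)$ within $C\eta$ of the maximum satisfies
$$|q-q^*|+\operatorname{avg}_i|qe_i(u_i)-z_i^*|\le o_\eta(1),\tag{A.10}$$
where $o_\eta(1)$ tends to 0 as $p\to\infty$ and then $\eta\to0$. This applies to the maximizers of $V(\mu',t,r)$ whenever $|\mu'-\mu|$, $\max_it_i$ and $r$ are at most $2\eta$.

*Upper bound on $\|\hat\beta_i\|^2$.* Take $j=m$, $r=0$, $0\le\epsilon\le\eta$ and $S=\{i:z_i(\epsilon)>z_i^*\}$. Let $(q,u)$ maximize $V(\mu,\epsilon+\eta1_S,0)$. By (A.1) and Proposition A.3,
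$$\frac{L\eta}2\sum_{i\in S}z_i(\epsilon)\le F(\epsilon+\eta1_S)-F(\epsilon)\le\frac{L\eta}2\sum_{i\in S}qe_i(u_i)+o(nL).$$
By (A.10), $\operatorname{avg}_i(z_i(\epsilon)-z_i^*)_+\le o_\eta(1)$.

By monotonicity we can choose $\epsilon$ so that $\operatorname{avg}_i\{z_i(\epsilon+\eta^2)-z_i(\epsilon)\}\le C\eta$. Then (A.4) gives $\operatorname{avg}_i\mathbb E(\|\hat\beta_i\|^2-z_i^*)_+\le o_\eta(1)$ at $t=\epsilon$. By Jensen's inequality the same holds at $t=0$. Thus, in the original model,
$$\operatorname{avg}_i\mathbb E(\|\hat\beta_i\|^2-z_i^*)_+\to0 .\tag{A.11}$$

*Lower bound.* Take $t=0$ and $r=0$. By Lemma A.2(c), the sum of $\mathbb E\operatorname{tr}\Sigma_i^2$ over the sample sizes $j\le m$ is bounded. By Jensen's inequality, $\mathbb Eg_i(\|\hat\beta_i\|^2)$ increases with $j$. So (A.2) and Lemma A.2(b) give, for $j<m$ and any prior with bounded $\|\beta_i\|$,
$$\frac{F(m)-F(j)}{n(m-j)}\le\operatorname{avg}_i\mathbb Eg_i(\|\hat\beta_i\|^2)+\omega\Big(\frac C{m-j}+\operatorname{avg}_i\operatorname{Var}\|\beta_i\|^2\Big),\tag{A.12}$$
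where $\hat\beta_i$ uses all $m$ observations.

Take $j=m-\lceil\eta L\rceil$, and let $(q,u)$ maximize $V(j/L,0,0)$. By Proposition A.3, the left side is at least $\operatorname{avg}_ig_i(qe_i(u_i))-o(1)$. By (A.10),
$$\liminf\operatorname{avg}_i\{\mathbb Eg_i(\|\hat\beta_i\|^2)-g_i(z_i^*)\}\ge0 .$$
Since $c\le g_i'\le C$, this and (A.11) give $\operatorname{avg}_i\mathbb E|\|\hat\beta_i\|^2-z_i^*|\to0$. It remains to note that $\mathbb E\|\hat\beta_i-\beta_i\|^2=b_i-\mathbb E\|\hat\beta_i\|^2$. ∎

*Proof of Corollary 2.3.* If $\nu<\nu_c$, the objective in (4) is negative for every $q>0$. So $q^*=0$ and $u^*=0$.

If $\nu>\nu_c$, the maximum is positive, so $\Phi(q^*)>J(q^*)/\nu$. Since $g_e(z)\le z/(2\sigma^2)$ and $e(u)\le Ku$, positivity of $\Phi(q^*)$ requires $q^*\ge q_0$. Also $\Phi(q^*)\le\frac\mu{2\sigma^2}\int q^*e(u^*(e))\,dG$, which gives the bound on $\mathcal R$. ∎

*Proof of Theorem 2.4.* Give $\mathbf c$ any finitely supported prior. Given $D$, the $\Pi_i$ and the design, the mean of $Y_i$ lies in a known subspace of dimension at most $s$, and its expected energy is at most $Km$. The capacity bound gives
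$$I(\mathbf c;\text{data})\le\tfrac12ns\log(1+Cm/s)\le Cn\sqrt{sm}.$$

Reveal the observations one at a time, in $m$ rounds of one per group. Just before an observation $(x,y)$ of group $i$, let $\hat\beta$ be the posterior mean of $\beta_i$, and let $\hat\beta+d$ be its posterior mean when $\mathbf c$ is also given. Fix the past and $\mathbf c$, and consider the statistic $(x^{\mathsf T}d)(y-x^{\mathsf T}\hat\beta)$. Under the predictive law that uses $\mathbf c$, it has mean $\|d\|^2$. Under the one that does not, it has mean 0 and sub-exponential norm at most $C\|d\|$.

By the Donsker–Varadhan inequality, the divergence between the two laws is at least $(\lambda-C\lambda^2)\|d\|^2\ge c\|d\|^2$, for a small constant $\lambda$. By the chain rule, the sum of $\mathbb E\|d\|^2$ over all steps is at most $Cn\sqrt{sm}$.

At each step after round $m'$, the final Bayes risk of group $i$ is at most $\mathbb E\|d\|^2$ plus its risk with $\mathbf c$ known and $m'$ observations per group. Average over these steps. The compound Bayes risk is at most $\mathbb ER_{m'}(\mathbf c)+C\sqrt{sm}/(m-m')$.

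This holds for every finitely supported prior. The estimates may be confined to a ball and the loss is convex. The minimax theorem [16], applied to the loss minus $R_{m'}(\mathbf c)$, gives the estimator. Since $m'/L\to\mu$, Theorem 2.2 applies to both $R_{m'}$ and $R_m$, so the risk converges to $\mathcal R$.

In the orthonormal case, draw a uniform $O\in O(p)$, apply the estimator to $(X_iO^{\mathsf T},Y_i)_i$, and multiply the result by $O^{\mathsf T}$. The risk at each fixed basis then equals the risk under the uniform law. ∎

*Proof of Theorem 2.5.* Take $j=m$ and $t=0$. By convexity,
$$F(r)-F(0)\le rpk\,\bar q(r)/2\le F(2r)-F(r).$$
Proposition A.3 and (A.10) give $|\bar q(r)-q^*|\le o_r(1)$, which is (b). For (a), let $T$ be the minimizing signed permutation. Its entropy is at most $k\log(2k)=o(p^2)$. By Lemma A.1, for every $\delta>0$,
$$\mathbb E\|\tilde DT-D\|^2\ge\mathrm{mmse}(D\mid\text{data},T)\ge k\{1-\bar q(\delta)-o(1)\}.$$
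Let $\delta\to0$. ∎

### A.4 Proofs of Sections 3 and 4

*Proof of Theorem 3.1.* Let $\nu<\nu_c$. Take $D$ uniform on $O(p)$, and let each $c_i$ have $s$ entries equal to $s^{-1/2}$. This prior is supported on $\mathfrak B$. Here $e(u)=u$ and $P$ is convex in $u$, so $\Phi(q)=(\mu g(q)-1)_+$. By Corollary 2.3 the Bayes risk tends to 1, and hence so does $M_p$.

Now let $\nu>\nu_c$, and fix $q$ with $\mu g(q)-1-J(q)/\nu>0$. Suppose that $M_p\to1$ along a subsequence. By the minimax theorem, there are priors on $(U,A)$ whose Bayes risks tend to 1. Define $b_i=\mathbb E\|\beta_i\|^2\le1$, $g_i$ and $F$ for these priors, with $r=0$.

The Bayes risk is $\operatorname{avg}_i\{b_i-z_i(m,0)\}$. So $\operatorname{avg}_ib_i\to1$ and $\operatorname{avg}_iz_i(m,0)\to0$. Also $\operatorname{Var}\|\beta_i\|^2\le1-b_i$. Inequality (A.12) with $j=0$ therefore gives $F(m,0)=o(nL)$.

On the other hand, apply (A.9) with $\zeta_i=qb_i$. Since $g_i'(qb_i)\ge g'(q)$,
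$$F(m,0)/(nL)\ge F(0,t)/(nL)+\mu g(q)-tq/2-o(1),\qquad t=2\mu g'(q).$$
To bound $F(0,t)$, round the entries of $A$ towards zero to multiples of $\eta/\sqrt s$, with $\eta=1/\log(p/s)$. The result $A^\circ$ satisfies $\|A-A^\circ\|^2\le n\eta^2$, so by (I2) the divergence changes by $o(p^2)$. Counting supports, and lattice points in a ball, shows that $A^\circ$ takes at most
$$\binom{np}{ns}(C/\eta)^{ns}\le\exp\{nL+o(nL)\}$$
values. Conditioning on $A^\circ$ thus raises the divergence by at most $nL+o(nL)$.

Given $A^\circ$, multiply the observations on the left by an independent uniform orthogonal matrix. This cannot raise the divergence, and it makes $U$ uniform. The divergence is now a function of $R=tLA^\circ(A^{\circ})^{\mathsf T}$. It is convex by (I1), and invariant under orthogonal conjugation. So its mean is at least its value at $p^{-1}(\mathbb E\operatorname{tr}R)I$, which is $p^2\{\psi(\nu t)+o(1)\}$. Hence
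$$F(0,t)/(nL)\ge\psi(\nu t)/\nu-1-o(1)\ge tq/2-J(q)/\nu-1-o(1).$$
It follows that $\liminf F(m,0)/(nL)\ge\mu g(q)-1-J(q)/\nu>0$, a contradiction. ∎

*Proof of Theorem 4.1.* Let $B^\circ$ have columns $X_i^{\mathsf T}(X_iX_i^{\mathsf T})^{-1}Y_i$. The expected squared norm of the $i$th column is $b_im/p+\sigma^2m/(p-m-1)$. Since $B^\circ$ fits the data exactly,
$$|||\hat B|||_1\le|||B^\circ|||_1\le\sqrt p\,\|B^\circ\|=O_P(\sqrt{nm}).$$
Also $\mathbb E|||B|||_4^4\le C\,\mathbb E\|A^{\mathsf T}A\|^2\le Cn^2/p$. By Hölder's inequality,
$$\langle\hat B,B\rangle\le|||B|||_4\,|||\hat B|||_1^{1/2}\,\|\hat B\|^{1/2}=\alpha\|\hat B\|^{1/2},\qquad\alpha=O_P\big(n^{3/4}(m/p)^{1/4}\big).$$
Therefore $\|B\|^2-\|\hat B-B\|^2\le\max_{y\ge0}(2\alpha\sqrt y-y^2)\le C\alpha^{4/3}$. ∎

Mutual information, divergence and the capacity bounds are used throughout as in [13].
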